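# Optimal Assignment of Any Number of Collaborating Servers to Two Tandem Stations with Impatient Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markovian line of two stations, staffed by any number of flexible servers, in which customers may abandon between the stations. Every team may have an arbitrary service rate at each station, and the total abandonment rate may be any nondecreasing function of the queue length. We prove that long-run average throughput is maximized by a multi-threshold policy that follows the corners of the convex hull of the achievable rate pairs. We also determine the thresholds exactly: throughput is unimodal along an explicit sequence of policies, and the peak is optimal among all policies. For two servers, this recovers the main theorem of Chatterjee, Andradóttir, and Ayhan and proves the optimality of the policy they proposed for task-dependent synergy. For supermodular team rates, one threshold per server suffices. Finally, when the buffer is large and neither station can reach its top rate while the other is working, we find the growth of every threshold as the abandonment rate $\theta$ per waiting customer vanishes. Each threshold is bounded or has order $\log(1/\theta)$, $\theta^{-1/2}$, or $\theta^{-1}$, with an explicit leading constant.

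## 1 Introduction

Cross-trained servers can be kept apart, so that each performs the task that suits them, or pooled, so that they benefit from teamwork. Customer impatience adds a third consideration. Servers who work apart need a queue between them, and every customer who leaves that queue wastes work already done. With two servers, the decision is essentially when to split the pair. With more servers, one must also decide which of exponentially many teams to form at each queue length.

We study this problem for two stations in tandem and $M\ge1$ servers. Station 1 has an unlimited supply of work, the intermediate buffer has size $B$, and manufacturing blocking applies. Service requirements are independent and exponential with mean 1, each station serves one customer at a time, and servers move instantaneously. A team $T$ works at rate $R_j(T)\ge0$ at station $j$. We impose no structure on these rates, so collaboration may help some teams and hinder others. The total abandonment rate is a nondecreasing function of the number of customers who have finished station 1 but not station 2.

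Our main result, Theorem 5, gives a throughput-optimal policy for every such system. The policy has one threshold for each useful way of splitting the servers, and a sign test identifies the thresholds. From it we obtain an exact condition for the optimality of never splitting the servers, as well as monotonicity in the buffer size and in the rates of the full team. Under the additional assumptions of Section 4, we also obtain the asymptotics of all thresholds for small abandonment rates.

Without abandonments and with additive rates, the two-station problem was solved for two servers in [3] and for three in [1]. Hasenbein and Kim [9] treated any number of servers, proving a conjecture from [1]. For nonadditive rates without abandonments, the two-server optimal policy is known under synergy [4], task-dependent synergy [15], and inefficient collaboration [5]. Andradóttir and Ayhan [2] introduced abandonments for two additive servers.

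The closest work is that of Chatterjee, Andradóttir, and Ayhan [7]. Their Theorem 8 proves that a single-threshold policy is optimal for two servers with exponentially impatient customers and the same synergy factor $\gamma\ge1$ at both stations. For unequal factors, they propose a policy and support it numerically. Our theorem removes the restrictions on the number of servers and on the team rates, and it allows nonlinear abandonment rates. As far as we know, it is new even for three additive servers with abandonments.

Several of our tools have precedents. Locating the optimum by a sign test along a sequence of policies follows [7]. Monotone control of birth-death processes is classical [11, 12]. George and Harrison [8] solve optimality equations by treating the gain as a parameter in a recursion for bias differences. Our sequence of policies is built in the spirit of the adaptive-greedy algorithms of Niño-Mora [10], and Corollary 11 uses the argument of Topkis [14]. Logarithmic thresholds [6], square-root thresholds under impatience [16], and different asymptotics at corners and edges of a convex hull [13] are familiar from other queueing control problems.

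Section 2 constructs the optimal policy, and Section 3 develops its properties. Section 4 treats small abandonment rates. Section 5 applies the results to synergistic servers, and Section 6 concludes. The Appendix contains the asymptotic analysis.

## 2 Optimal Policy for 2 Stations and $M$ Servers

Let $K=B+2$. The state $Z(t)\in\{0,\dots,K\}$ counts the customers present who have completed station 1. An action $a=(T_1,T_2)$ is a pair of disjoint subsets of $[M]=\{1,\dots,M\}$, and any remaining servers idle. Its *rate pair* is $(x_a,y_a)=(R_1(T_1),R_2(T_2))$, where $R_j(\emptyset)=0$. We assume that
$$X=\max_a x_a>0,\qquad Y=\max_a y_a>0 .$$

Under action $a$, the state increases at rate $x_a$ if $s<K$. If $s\ge1$, service at station 2 is completed at rate $y_a$, and abandonments occur at rate $\theta_s(a)$. We assume that there are numbers $0\le\theta_1\le\theta_2\le\cdots$ such that
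$$\theta_s(a)=\theta_s\ \text{ if } y_a>0,\qquad \theta_s(a)\ge\theta_s\ \text{ if } y_a=0. \tag{1}$$
The model of [7] has $\theta_s=(s-1)\theta$, with $\theta_s(a)=s\theta$ when station 2 is unstaffed.

Policies may be randomized and history dependent. The throughput of a policy is $\limsup_{t\to\infty}\mathbb E[D(t)]/t$, where $D(t)$ counts the service completions at station 2 by time $t$.

Let $P$ be the convex hull of the rate pairs. It contains $(0,Y)$ and $(X,0)$, so its upper boundary is the graph of a concave, nonincreasing, piecewise linear function on $[0,X]$. List the corners of this graph from left to right, including the endpoints, and discard the last one if it is $(X,0)$. We call the resulting list $v_k=(x_k,y_k)$, $k=0,\dots,m$, the *frontier*.

Each $v_k$ is the rate pair of an action. Moreover, $v_0=(0,Y)$, every $y_k$ is positive, and
$$0\le\kappa_1<\dots<\kappa_m,\qquad\text{where }\ \kappa_k=\frac{y_{k-1}-y_k}{x_k-x_{k-1}} . \tag{2}$$
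Every rate pair is componentwise at most a convex combination of $v_0,\dots,v_m$ and $(X,0)$. We have $m=0$ exactly when $x_a/X+y_a/Y\le1$ for all $a$. Otherwise, $\kappa_1=\min_{a:\,x_a>0}(Y-y_a)/x_a$.

A *threshold vector* is an integer vector $\mathbf n=(n_1,\dots,n_m)$ with $K=:n_0\ge n_1\ge\dots\ge n_m\ge1$. Put $k_{\mathbf n}(s)=\#\{k\ge1:s<n_k\}$, and define the policy
$$d_{\mathbf n}(s)=\begin{cases}(X,0)&\text{for } s=0,\\ v_{k_{\mathbf n}(s)}&\text{for } s=1,\dots,K.\end{cases}$$
As the queue grows, this policy shifts capacity toward station 2. It stops station 1 in state $n_1$, so its recurrent class is $\{0,\dots,n_1\}$. The vector $(1,\dots,1)$ gives the *expedite policy*, which takes one customer at a time through both stations at the top rates. If $m=0$, this is the only threshold policy, and we set $n_1=1$.

We evaluate policies with the following identity. Given numbers $w_1,\dots,w_K$, put $w_{K+1}=0$, $h(s)=\sum_{i=1}^sw_i$, and
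$$\Lambda(0,a)=x_aw_1,\qquad \Lambda(s,a)=x_aw_{s+1}+y_a(1-w_s)-\theta_s(a)w_s\quad(s\ge1). \tag{3}$$
Dynkin's formula for $D(t)+h(Z(t))$ shows that, under any policy,
$$\mathbb E[D(t)]=\mathbb E\int_0^t\Lambda(Z(u),a(u))\,du+h(Z(0))-\mathbb E[h(Z(t))]. \tag{4}$$

For a real parameter $c$, let $w^{\mathbf n}_{K+1}(c)=0$ and
$$w^{\mathbf n}_s(c)=\frac{x_kw^{\mathbf n}_{s+1}(c)+y_k-c}{y_k+\theta_s},\qquad k=k_{\mathbf n}(s),\quad s=K,\dots,1. \tag{5}$$
For $s\le K$, the function $w_s^{\mathbf n}$ is affine with negative slope.

**Proposition 1.** *The throughput $g_{\mathbf n}$ of $d_{\mathbf n}$ is the unique solution of $c=Xw_1^{\mathbf n}(c)$, and $g_{\mathbf n}<X$.*

*Proof.* Let $c$ be the solution, and use $w^{\mathbf n}(c)$ in (3). Then $\Lambda(s,d_{\mathbf n}(s))=c$ for all $s$, so (4) gives $g_{\mathbf n}=c$. Throughput cannot exceed the average completion rate at station 1. That rate is below $X$ because station 1 stops in the recurrent state $n_1$. ∎

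We next optimize the recursion. Let $w_K(c)=(Y-c)/(Y+\theta_K)$ and
$$w_s(c)=\max_{0\le k\le m}\frac{x_kw_{s+1}(c)+y_k-c}{y_k+\theta_s},\qquad s=K-1,\dots,1. \tag{6}$$
Equivalently, given $w_{s+1}$, the number $w_s$ is the unique solution of
$$c+\theta_sw_s=\max_{0\le k\le m}\{x_kw_{s+1}+y_k(1-w_s)\}. \tag{7}$$
Backward induction shows that each $w_s(c)$ is continuous and decreasing in $c$, and that $w_s(Y)=0$.

For $1\le s\le K-1$ and $1\le k\le m$, define
$$F_{s,k}(c)=w_{s+1}(c)-\kappa_k\,(1-w_s(c)).$$
Define $F^{\mathbf n}_{s,k}$ from $w^{\mathbf n}$ in the same way. It is affine with negative slope. These functions compare neighboring corners, since
$$[x_kw_{s+1}+y_k(1-w_s)]-[x_{k-1}w_{s+1}+y_{k-1}(1-w_s)]=(x_k-x_{k-1})F_{s,k}, \tag{8}$$
and likewise for $w^{\mathbf n}$ and $F^{\mathbf n}$.

**Lemma 2.** *Let $c\le Y$.*

(i) *We have $w_1(c)\ge\dots\ge w_K(c)\ge0$, and $w_K(c)>0$ if $c<Y$.*

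(ii) *$F_{s,k}(c)$ is nonincreasing in $s$. If $k\ge2$ and $F_{s,k}(c)\ge0$, then $F_{s,k-1}(c)>0$.*

(iii) *We have $w^{\mathbf n}(c)=w(c)$ if and only if, for every $k$,*
$$F^{\mathbf n}_{s,k}(c)\ge0\ \text{ for } 1\le s<n_k,\qquad F^{\mathbf n}_{s,k}(c)\le0\ \text{ for } n_k\le s\le K-1. \tag{9}$$

*Proof.* (i) The claims about $w_K$ are clear. Taking $k=0$ in (6) gives $w_s\ge(Y-c)/(Y+\theta_s)\ge w_K$, and in particular $w_{K-1}\ge w_K$. Suppose that $w_{s+1}\ge w_{s+2}$, and let $k$ attain the maximum in state $s+1$. The corresponding numerator is nonnegative, so
$$w_s\ge\frac{x_kw_{s+1}+y_k-c}{y_k+\theta_s}\ge\frac{x_kw_{s+2}+y_k-c}{y_k+\theta_{s+1}}=w_{s+1}.$$

(ii) The first claim follows from (i). If $w_s<1$, then $F_{s,k}$ is strictly decreasing in $k$ by (2). If $w_s\ge1$, then $c<Y$, and $F_{s,k}\ge w_{s+1}>0$ for all $k$.

(iii) Suppose that (9) holds. By (8), the index $k_{\mathbf n}(s)$ maximizes $x_kw^{\mathbf n}_{s+1}+y_k(1-w^{\mathbf n}_s)$. Hence $w^{\mathbf n}$ satisfies (7). Since $w^{\mathbf n}_K=w_K$, the two vectors agree.

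Conversely, suppose that they agree. Then $k=k_{\mathbf n}(s)$ attains the maximum in (7). Thus $F_{s,k}\ge0$ if $k\ge1$, and $F_{s,k+1}\le0$ if $k<m$. Part (ii) gives the remaining inequalities in (9). ∎

We now construct threshold vectors $\mathbf n^0,\dots,\mathbf n^L$, where $L=m(K-1)$. Start with $\mathbf n^0=(1,\dots,1)$ and $c_0=Y$. Given $\mathbf n=\mathbf n^{i-1}$, proceed as follows.

1. Call an index $k\ge1$ *free* if $n_k<n_{k-1}$. A free index exists unless $\mathbf n=(K,\dots,K)$.
2. For each free $k$, find the zero of the affine function $F^{\mathbf n}_{n_k,k}$. Let $c_i$ be the largest of these zeros.
3. Obtain $\mathbf n^i$ by adding 1 to $n_k$, for one free $k$ whose zero is $c_i$.

Put $c_{L+1}=-\infty$. The next proposition shows that this sequence solves (6) for every $c\le Y$.

**Proposition 3.** *We have $c_0\ge c_1\ge\dots\ge c_L$. For $i=0,\dots,L$ and every real $c\in[c_{i+1},c_i]$, we have $w^{\mathbf n^i}(c)=w(c)$.*

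*Proof.* Write $\mathbf n=\mathbf n^i$. Assume inductively that $c_i\le Y$ and $w^{\mathbf n}(c_i)=w(c_i)$. This holds for $i=0$, when both vectors vanish.

By Lemma 2, (9) holds at $c_i$. Lowering $c$ increases every $F^{\mathbf n}_{s,k}$, so only the second group of inequalities can fail. If $i=L$, that group is empty and we are done. Otherwise, let $c'\le c_i$ be the largest zero of a function in that group. Then (9) holds on $[c',c_i]$, and hence $w^{\mathbf n}=w$ there.

Choose $k$ and $s\ge n_k$ with $F_{s,k}(c')=0$. By (9) and Lemma 2(ii),
$$0\ge F_{n_k,k}(c')\ge F_{s,k}(c')=0.$$
If $k$ were not free, we would have $n_{k-1}=n_k<K$, and so $k\ge2$. Lemma 2(ii) would then give $F_{n_{k-1},k-1}(c')>0$, contrary to (9). Thus $k$ is free, and $c'=c_{i+1}$.

Finally, let $k$ be the index chosen in step 3. The new policy differs from the old one only in state $n_k$, where $v_k$ replaces $v_{k-1}$. Since $F^{\mathbf n}_{n_k,k}(c_{i+1})=0$, identity (8) shows that the solution of (5) at $c_{i+1}$ is unchanged. This gives the induction hypothesis for $i+1$. ∎

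Define
$$\tau(i)=c_i-Xw_1^{\mathbf n^i}(c_i),\qquad i=0,\dots,L.$$
The following property of $\tau$ makes throughput unimodal along the sequence.

**Proposition 4.** *The sequence $\tau$ is nonincreasing, and $\tau(0)=Y$. For $i\ge1$, the difference $g_{\mathbf n^i}-g_{\mathbf n^{i-1}}$ is a positive multiple of $\tau(i)$.*

*Proof.* The function $\Psi(c)=c-Xw_1(c)$ is strictly increasing, and $\tau(i)=\Psi(c_i)$ by Proposition 3. This proves the first sentence.

Let $\sigma_i>0$ be the slope of the affine function $\Psi_i(c)=c-Xw_1^{\mathbf n^i}(c)$. Both $\Psi_{i-1}$ and $\Psi_i$ equal $\tau(i)$ at $c_i$. Proposition 1 therefore gives
$$g_{\mathbf n^i}-g_{\mathbf n^{i-1}}=\tau(i)\Big(\frac1{\sigma_{i-1}}-\frac1{\sigma_i}\Big).$$
Suppose that $\mathbf n^i$ is obtained by replacing $v_{k-1}$ with $v_k$ in state $s$. By (5) and (8),
$$w_s^{\mathbf n^i}-w_s^{\mathbf n^{i-1}}=\frac{x_k-x_{k-1}}{y_k+\theta_s}\,F^{\mathbf n^{i-1}}_{s,k}.$$
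Below $s$, the two policies agree and have positive rates at station 1. Hence $w_1^{\mathbf n^i}-w_1^{\mathbf n^{i-1}}$ is also a positive constant times $F^{\mathbf n^{i-1}}_{s,k}$. It therefore has negative slope, so $\sigma_i>\sigma_{i-1}$. ∎

Let
$$I=\max\{i:\tau(i)\ge0\},\qquad \mathbf N=(N_1,\dots,N_m)=\mathbf n^I. \tag{10}$$
Given the frontier, computing $\mathbf N$ takes $O(mK(m+K))$ arithmetic operations. Proposition 4 shows that $d_{\mathbf N}$ is best within the sequence. Our main result extends this to all policies.

**Theorem 5.** *Consider any number of servers, any nonnegative team rates with $X,Y>0$, any finite buffer, and any abandonment rates satisfying (1). Then $d_{\mathbf N}$ maximizes throughput among all policies, from every initial state.*

*The optimal throughput $g$ is the unique solution of $g=Xw_1(g)$. The numbers $w_s=w_s(g)$ satisfy*
$$1>g/X=w_1\ge\dots\ge w_K>0, \tag{11}$$
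*and, for $1\le s\le K-1$ and $1\le k\le m$,*
$$s<N_k\iff w_{s+1}\ge\kappa_k(1-w_s). \tag{12}$$

*Proof.* The function $\Psi$ is continuous and strictly increasing, with $\Psi(0)<0<\Psi(Y)$. It thus has a unique zero $g$, and $0<g<Y$. By (10), $c_{I+1}<g\le c_I$. Propositions 3 and 1 give $w^{\mathbf N}(g)=w(g)$ and $g=g_{\mathbf N}<X$. Lemma 2(i) now yields (11).

If $s<N_k$, then $F_{s,k}(g)\ge0$ by (9). If $N_k\le s\le K-1$, then $I<L$, and
$$F_{s,k}(g)=F^{\mathbf N}_{s,k}(g)<F^{\mathbf N}_{s,k}(c_{I+1})\le0.$$
This proves (12).

By (4), optimality will follow once we show that
$$\Lambda(s,a)\le g\qquad\text{for all } s \text{ and } a. \tag{13}$$
In state 0, we have $x_aw_1\le Xw_1=g$. In state $K$, (1) and (11) give $\Lambda(K,a)\le Y(1-w_K)-\theta_Kw_K=g$.

Let $1\le s\le K-1$. The coefficients $w_{s+1}$ and $1-w_s$ are positive, and $(x_a,y_a)$ is dominated by a convex combination of the frontier and $(X,0)$. Hence (7) gives
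$$x_aw_{s+1}+y_a(1-w_s)\le\max\{g+\theta_sw_s,\ Xw_{s+1}\}.$$
Since $Xw_{s+1}\le Xw_1=g$, the right side equals $g+\theta_sw_s$, which is at most $g+\theta_s(a)w_s$. This proves (13). ∎

By (12), $\mathbf N$ does not depend on how ties are broken in step 3.

## 3 Properties of the Optimal Policy

The threshold $N_1$ is the largest queue that the optimal policy builds. Our first result shows that it depends on the team rates only through $Y$, $\kappa_1$, and the optimal throughput $g$.

**Proposition 6.** *Let $m\ge1$.*

(i) *For $1\le s\le K-1$, we have $N_1\le s$ if and only if*
$$(Y-g)(Y+\theta_s)<\kappa_1(g+\theta_s)(Y+\theta_{s+1}). \tag{14}$$

(ii) *The expedite policy is optimal if and only if $Y(Y+\theta_1)\le\kappa_1(X+\theta_1)(Y+\theta_2)$.*

*Proof.* (i) Put $u_s=(Y-g)/(Y+\theta_s)\in(0,1)$. Then (14) reads $u_{s+1}<\kappa_1(1-u_s)$, and it remains true when $s$ increases. We have $w_s=u_s$ for $s\ge N_1$, so (12) gives (14) for these $s$.

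If (14) held for some $s<N_1$, it would hold for $s=N_1-1$, where $w_{s+1}=u_{s+1}$. By (2) and (8), $k=0$ would maximize $x_ku_{s+1}+y_k(1-u_s)$, so $u_s$ would solve (7). Then $w_s=u_s$, contradicting (12).

(ii) By Proposition 1, the expedite throughput is $g_E=XY/(X+Y+\theta_1)$. By Proposition 4 and Theorem 5, it is optimal exactly when $\tau(1)=\Psi_0(c_1)\le0$, that is, when $c_1\le g_E$. Only $k=1$ is free at $\mathbf n^0$, so this condition is equivalent to
$$F^{\mathbf n^0}_{1,1}(g_E)=\frac{Y(Y+\theta_1)/(Y+\theta_2)-\kappa_1(X+\theta_1)}{X+Y+\theta_1}\le0 .\qquad ∎$$

When $\theta_s=(s-1)\theta$, it follows that the expedite policy is optimal exactly when every action satisfies
$$\frac{Y}{Y+\theta}\cdot\frac{x_a}{X}+\frac{y_a}{Y}\le1 .$$
Thus impatience discounts the work done at station 1 by the factor $Y/(Y+\theta)$.

We next vary the buffer size, keeping all rates fixed.

**Proposition 7.** *Let $m\ge1$. Every $N_k$ is nondecreasing in $B$. If $N_1<K$ for some $B$, then $\mathbf N$ and $g$ are the same for all larger $B$, and $d_{\mathbf N}$ is also optimal with an infinite buffer. A sufficient condition for $N_1<K$ is $\kappa_1\theta_{K-1}\ge Y$.*

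*Proof.* Use primes for a system with $K'>K$. Suppose first that $N'_1\le K$. Then $w'_1,\dots,w'_K$ solve the recursion of the smaller system at $c=g'$, and $g'=Xw'_1$. Theorem 5 gives $g'=g$ and $\mathbf N'=\mathbf N$.

Suppose next that $N_1'>K$. The larger system can use $d_{\mathbf N}$, so $g'\ge g$ and $w'_1\ge w_1$. Assume that $w'_s\ge w_s$ for some $s<K$, and let $k=k_{\mathbf N'}(s)\ge1$. By (7),
$$x_kw'_{s+1}=g'+\theta_sw'_s-y_k(1-w'_s)\ge g+\theta_sw_s-y_k(1-w_s)\ge x_kw_{s+1}.$$
Hence $w'_s\ge w_s$ for all $s\le K$, and (12) gives $\mathbf N'\ge\mathbf N$.

Now let $N_1<K$, and extend $w$ by setting $w_s=u_s$ for $s>K$. Since (14) holds for all $s\ge N_1$, the extended sequence satisfies (7) with $c=g$, and also (12), for every $s\ge1$. Therefore $g$ and $\mathbf N$ are the same for all larger finite buffers.

With an infinite buffer, the proof of (13) is unchanged. Identity (4) remains valid because $h$ has bounded increments and upward jumps occur at rate at most $X$. Since $h\ge0$, no policy has throughput above $g$, and $d_{\mathbf N}$ attains $g$.

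The sufficient condition follows from (14) with $s=K-1$. ∎

The last result of this section shows that a faster full team calls for a shorter queue. It allows the rate to change at just one station.

**Proposition 8.** *Fix $j\in\{1,2\}$, and suppose that $R_j([M])=\max_TR_j(T)$. If $R_j([M])$ increases while all other rates stay fixed, then $N_1$ does not increase.*

*Proof.* Use primes for the faster system. In each comparison we may assume that $m'\ge1$, since otherwise $N_1'=1$. We may also assume that $s=N_1<K$. Note that (14) remains true when $g$ increases.

Let $j=1$. The rate pairs with both coordinates positive are unchanged. Since $X<X'$ and $m'\ge1$, we get $m\ge1$ and $\kappa_1'=\kappa_1$. Replacing $X$ by $X'$ in state 0 raises the throughput of $d_{\mathbf N}$, by the equation in Proposition 1. Thus $g'\ge g$, and Proposition 6 gives $N_1'\le s$.

Let $j=2$. The pairs with $x_a>0$ are unchanged, and $z\mapsto\min_{a:\,x_a>0}(z-y_a)/x_a$ has finitely many linear pieces. It suffices to treat $Y<Y'$ in one closed piece, on which the minimum is $(z-y)/x$ for some rate pair $(x,y)$. Since $m'\ge1$, we have $x/X+y/Y'>1$, and hence $m\ge1$. Among the minimizers at $z=Y$, the pair $(x,y)$ has the largest first coordinate. Therefore $(x,y)=v_1$.

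Under $d_{\mathbf N}$, let $\alpha$ be the mean passage time from $s-1$ to $s$. Let $\beta$ be the mean number of completions at station 2 during this passage. Below $s$, station 1 works at rate at least $x$, station 2 works at rate at most $y$, and abandonments occur at rate at most $\theta_s$. The passage contains one more upward jump than downward jumps. Consequently,
$$\beta\le y\alpha,\qquad x\alpha\le1+\beta+\theta_s\alpha .$$

If the rate $Y$ used in the states $s,\dots,K$ is replaced by $z$, the renewal reward theorem gives the throughput
$$G(z)=\frac{z+(z+\theta_s)\beta}{1+(z+\theta_s)\alpha}.$$
With $z$, $G(z)$, and $(z-y)/x$ in place of $Y$, $g$, and $\kappa_1$, inequality (14) becomes $Q(z)>0$, where
$$Q(z)=(z-y)(z+\theta_{s+1})(1+\beta+\theta_s\alpha)-x(z+\theta_s)(z\alpha-\beta).$$
The two bounds above show that $Q(y)\le0$ and that $Q$ is convex. Proposition 6 gives $Q(Y)>0$. Since $y\le Y<Y'$, it follows that $Q(Y')>0$. Finally, $g'\ge G(Y')$, so (14) holds at $s$ in the faster system. ∎

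## 4 Systems with Small Abandonment Rates

In this section, $\theta_s=(s-1)\theta$ and $m\ge1$. We assume that $x_a=X$ implies $y_a=0$, and that $y_a=Y$ implies $x_a=0$. This holds, for example, if the full team is strictly the fastest at each station.

Under these assumptions, $\kappa_1>0$, and $v_{m+1}=(X,0)$ is the last corner of the upper boundary of $P$. Formula (2) then defines a further slope $\kappa_{m+1}>\kappa_m$. We take $Y/(\kappa_1\theta)\le B\le\infty$, so that $\mathbf N$ and $g$ do not depend on $B$ by Proposition 7.

For $1\le k\le m+1$ and $0\le w\le1$, let
$$\omega_k=\frac{\kappa_k}{1+\kappa_k},\qquad \Phi(w)=\max_{0\le i\le m+1}\{x_iw+y_i(1-w)\}.$$
The function $\Phi$ is convex and piecewise linear. Its breakpoints are $\omega_1<\dots<\omega_{m+1}$, and its successive slopes are $x_i-y_i$. Let $\ell$ be the least index with $x_\ell\ge y_\ell$, and put
$$\bar g=\Phi(\omega_\ell)=\min_w\Phi(w).$$
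By the minimax theorem, $\bar g=\max_{(x,y)\in P}\min\{x,y\}$, the largest flow that both stations can support on average.

**Theorem 9.** *Under the assumptions of this section, the following statements hold as $\theta\downarrow0$ with the team rates fixed.*

(i) *For $1\le k<\ell$, we have $\theta N_k\to(\Phi(\omega_k)-\bar g)/\omega_k>0$.*

(ii) *If $\ell=m+1$, then $\bar g-g=O(\theta)$. If $\ell\le m$, then $\bar g-g=\omega_\ell\,\theta N_\ell+O(\theta)$.*

(iii) *If $\ell\le m$ and $x_\ell>y_\ell$, then*
$$N_\ell=\frac{\log(1/\theta)}{\log(x_\ell/y_\ell)}+O(1),\qquad N_k=O(1)\ \text{ for } k>\ell .$$

(iv) *If $x_\ell=y_\ell$, then $N_\ell\sim b\sqrt{\bar g/\theta}$, where $b$ is the unique positive solution of*
$$e^{-b^2/2}+b\int_0^be^{-u^2/2}\,du=\frac{\omega_{\ell+1}}{\omega_\ell}. \tag{15}$$
*If also $\ell<m$, then*
$$N_{\ell+1}=\frac{\log(1/\theta)}{2\log(x_{\ell+1}/y_{\ell+1})}+O(1),\qquad N_k=O(1)\ \text{ for } k>\ell+1 .$$

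The proof is in the Appendix. In case (iii), impatience costs throughput of order $\theta\log(1/\theta)$. In case (iv), where a corner of the frontier balances the two stations exactly, the loss has the larger order $\sqrt\theta$.

## 5 Task Dependent Synergy

### 5.1 Two Servers

Let $R_j(\{i\})=\mu_{ij}$ and $R_j(\{1,2\})=\gamma_j\Sigma_j$, where $\Sigma_j=\mu_{1j}+\mu_{2j}>0$ and $\gamma_1,\gamma_2\ge1$. Then $X=\gamma_1\Sigma_1$ and $Y=\gamma_2\Sigma_2$. Label the servers so that $\mu_{11}\mu_{22}\ge\mu_{12}\mu_{21}$, and let $\theta_s=(s-1)\theta$ with $\theta>0$.

Let $d_n$ pool the servers at station 1 in state 0, assign server $i$ to station $i$ in states $1,\dots,n-1$, and pool them at station 2 otherwise. Write $g_n$ for its throughput. Section 6.2 of [7] defines an explicit polynomial $\bar\tau'(n)$ in the rates and proposes the threshold $\bar N=\max\{n\le K:\bar\tau'(n)\ge0\}$. We use two algebraic facts from that paper.

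- If $\mu_{11}>0$, then $g_n-g_{n-1}$ is a positive multiple of $\bar\tau'(n)$. This is its Proposition 3, whose derivation treats the two team rates as free parameters.
- We have $\bar N=1$ whenever the following quantity is negative, as shown in the proof of its Proposition 14:
$$\bar\tau'(2)=XY^2\Big(\frac{\mu_{11}}X+\frac{\mu_{22}}Y-1\Big)-\theta X(Y-\mu_{22}). \tag{16}$$

**Corollary 10.** *The policy $d_{\bar N}$ is optimal for all $\gamma_1,\gamma_2\ge1$. If $\mu_{11}>0$, then $\bar N$ is nonincreasing in each of $\gamma_1$ and $\gamma_2$.*

*Proof.* The labeling gives $\mu_{21}/\Sigma_1+\mu_{12}/\Sigma_2\le1$. Hence $(\mu_{11},\mu_{22})$ is the only rate pair that can satisfy $x/X+y/Y>1$.

If it does, then $m=1$, $v_1=(\mu_{11},\mu_{22})$, and the sequence of Section 2 is $d_1,\dots,d_K$. Proposition 4 and the first fact give $N_1=\bar N$, so Theorem 5 applies.

If it does not, then $m=0$ and $d_1$ is optimal. By (16), $\bar N=1$ unless $(\mu_{11},\mu_{22})=(0,Y)$. In that exceptional case, every $d_n$ has the same transition rates as $d_1$.

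Thus $\bar N=N_1$ whenever $\mu_{11}>0$, and Proposition 8 gives the monotonicity. ∎

The case $\gamma_1=\gamma_2$ of the first assertion is Theorem 8 of [7]. For unequal factors, both assertions were suggested by the computations in Section 6.3 of that paper.

Suppose in addition that $m=1$, $\mu_{11}<X$, $\mu_{22}<Y$, and the buffer is as large as in Section 4. Theorem 9 then shows that $\bar N$ has order $\theta^{-1}$, $\theta^{-1/2}$, or $\log(1/\theta)$, according as $\mu_{11}$ is less than, equal to, or greater than $\mu_{22}$.

### 5.2 Any Number of Servers

Theorem 5 orders the rate pairs used by the optimal policy. We now ask when the teams themselves are nested. Recall that $R_j$ is *supermodular* if
$$R_j(T\cup T')+R_j(T\cap T')\ge R_j(T)+R_j(T')\quad\text{for all } T,T'.$$
An example is an additive rate plus a nonnegative bonus for each pair of teammates, where the bonus may depend on the pair and the station.

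**Corollary 11.** *If $R_1$ and $R_2$ are supermodular, then $m\le M$. Moreover, there are $t_1,\dots,t_M\in\{1,\dots,K\}$ such that it is optimal to assign server $i$ to station 1 when $s<t_i$ and to station 2 otherwise.*

*Proof.* The functions $R_j$ are nondecreasing, since they are supermodular, nonnegative, and zero on the empty set. Choose $0<\rho_1<\dots<\rho_m$, with $\rho_k$ slightly above $\kappa_k$, so that $v_k$ is the only maximizer of $\rho_kx+y$ on $P$. Then every maximizer $T$ of the supermodular function
$$f_k(T)=\rho_kR_1(T)+R_2([M]\setminus T)$$
gives an action $(T,[M]\setminus T)$ with rate pair $v_k$. If $T$ maximizes $f_k$ and $T'$ maximizes $f_{k+1}$, then
$$f_{k+1}(T\cup T')-f_{k+1}(T')\ge f_{k+1}(T)-f_{k+1}(T\cap T')\ge f_k(T)-f_k(T\cap T')\ge0 .$$
Thus $T\cup T'$ also maximizes $f_{k+1}$.

We can therefore realize $v_0,\dots,v_m$ by station 1 teams $\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_m$, with all other servers at station 2. In state 0 we use the full team. The result follows with $t_i=\max(\{1\}\cup\{N_k:i\in U_k\})$. ∎

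For additive rates, $f_k(T)$ is a constant plus $\sum_{i\in T}(\rho_k\mu_{i1}-\mu_{i2})$. Servers therefore leave station 1 in increasing order of $\mu_{i1}/\mu_{i2}$. This extends the threshold structure of [9] to systems with abandonments.

Multiplicative synergy need not be supermodular, but its frontier is easy to compute. Let $R_j(T)=\gamma_j(|T|)\sum_{i\in T}\mu_{ij}$, with $\gamma_j(\cdot)$ nonnegative and nondecreasing. These rates are nondecreasing in $T$. Hence each $v_k$ with $k\ge1$ is found by maximizing $\rho R_1(T)+R_2([M]\setminus T)$, for any $\rho$ in some open interval.

Among teams of size $r$, a maximizer consists of $r$ servers with the largest values of $\rho\gamma_1(r)\mu_{i1}-\gamma_2(M-r)\mu_{i2}$. The order of these values changes at most $\binom M2$ times as $\rho$ varies. There are thus $O(M^3)$ candidate teams, and an optimal policy can be computed with a number of operations polynomial in $M$ and $B$.

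**Remark.** The conclusion of Corollary 11 can fail under multiplicative synergy. Take four servers whose rates $(\mu_{i1},\mu_{i2})$ are $(1,0)$, $(1,1)$, $(0,1)$, and $(0,0)$. Let every team of two or more have synergy factor 2, and let $B=1$ and $\theta=0$. The frontier is $(0,4),(2,4),(4,2)$. Substitution in (6) verifies that $g=8/3$ and $(w_1,w_2,w_3)=(2/3,1/2,1/3)$.

By (4), an optimal stationary policy must attain equality in (13) on every recurrent class that it reaches. Equality requires $x_a=4$ in state 0 and $y_a=4$ in state 3. It requires the action $(\{1,2\},\{3,4\})$ in state 1 and $(\{1,4\},\{2,3\})$ in state 2. Such a class therefore contains all four states, and server 4 must move *upstream* as the queue grows. All other actions are strictly worse in states 1 and 2, so this behavior persists for small $\theta>0$ and when the zero rates are replaced by small positive ones.

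## 6 Conclusion

We have determined a throughput-optimal policy for Markovian two-station lines with any number of servers, arbitrary team rates, and nondecreasing abandonment rates. The team rates matter only through a planar frontier, and the optimal thresholds are found by a sign test along one sequence of policies. This settles the task-dependent synergy problem left open in [7] and extends the structure found in [9] to impatient customers and supermodular rates. The arguments rely on a one-dimensional state, and they do not cover longer lines or nonexponential service requirements.

## Appendix

*Proof of Theorem 9.* We use the infinite sequence $(w_s)$ from the proof of Proposition 7. Put
$$\Delta_s=w_s-w_{s+1}\ge0,\qquad \varepsilon=\bar g-g,\qquad N_{m+1}=1 .$$
Note that $\sum_s\Delta_s\le1$. Let $(x(s),y(s))$ be the rate pair of $d_{\mathbf N}$ in state $s\ge1$, so that $y(s)\ge y_m>0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the team rates, and $\theta$ is assumed small.

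Since $Xw_{s+1}\le g$, equation (7) gives
$$g+\theta_sw_s=\max_{0\le k\le m+1}\{x_kw_{s+1}+y_k(1-w_s)\}, \tag{17}$$
and $(x(s),y(s))$ attains the maximum. In particular,
$$\Phi(w_s)-X\Delta_s\le g+\theta_sw_s\le\Phi(w_s). \tag{18}$$
Compare (17) at $s$ and at $s+1$, using first the pair of state $s$ and then the pair of state $s+1$. This yields
$$(y(s)+\theta_s)\Delta_s\le x(s)\Delta_{s+1}+\theta w_{s+1}, \tag{19}$$
$$(y(s+1)+\theta_s)\Delta_s\ge x(s+1)\Delta_{s+1}+\theta w_{s+1}. \tag{20}$$
For $k\le m$, (12) and the monotonicity of $w$ give
$$w_s\ge\omega_k\ \text{ for } s<N_k,\qquad w_{s+1}<\omega_k\ \text{ for } s\ge N_k. \tag{21}$$
We will also use that $\Phi(\omega_k)>X\omega_k$ for $k\le m$, while $\Phi(\omega_{m+1})=X\omega_{m+1}$.

**Step 1: preliminary estimates.** The stationary average of the rate pairs under $d_{\mathbf N}$ lies in $P$, and both of its coordinates are at least $g$. Hence $\varepsilon\ge0$. Let $q=\lceil\sqrt{X/\theta}\,\rceil$. Some $s\le q$ has $\Delta_s\le1/q$, so (18) gives
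$$0\le\varepsilon\le X/q+(q-1)\theta\le2\sqrt{X\theta}. \tag{22}$$
Thus $w_1=g/X\to\bar g/X$.

In the rest of the proof, $\delta=\delta(\theta)$ denotes a quantity with $\theta\le\delta\to0$. We claim that, for $k\le m$ with $\omega_k<\bar g/X$,
$$\Delta_{N_k}=O(\delta)\quad\Longrightarrow\quad N_k\ge2\ \text{ and }\ w_{N_k}=\omega_k+O(\delta). \tag{23}$$
Indeed, if $N_k=1$, then (21) gives $w_1<\omega_k+O(\delta)$, contradicting $w_1\to\bar g/X$. So $N_k\ge2$, and (19) gives $\Delta_{N_k-1}=O(\delta)$. The claim now follows from $w_{N_k+1}<\omega_k\le w_{N_k-1}$.

**Step 2: parts (i) and (ii).** For $s\ge N_\ell$, we have $x(s)\le x_{\ell-1}<y_{\ell-1}\le y(s)$. Taking suprema in (19) gives
$$\sup_{s\ge N_\ell}\Delta_s\le\frac{\theta}{y_{\ell-1}-x_{\ell-1}}. \tag{24}$$
If $\ell=m+1$, then (18) at $s=1$ gives $\varepsilon\le X\Delta_1=O(\theta)$.

Now let $k\le\min\{\ell,m\}$. We have $\bar g\ge X\omega_\ell\ge X\omega_k$, and at least one of these inequalities is strict. By (23) and (24), $w_{N_k}=\omega_k+O(\theta)$. Applying (18) at $s=N_k$ shows first that $\theta N_k$ is bounded, and then that
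$$\omega_k\,\theta N_k=\Phi(\omega_k)-\bar g+\varepsilon+O(\theta). \tag{25}$$
Together with (22), this proves (i) and (ii). It also shows that $N_\ell=O(\theta^{-1/2})$ when $\ell\le m$.

**Step 3: logarithmic thresholds and part (iii).** Let $j$ be the least index with $x_j>y_j$, and suppose that $j\le m$. Then $j\in\{\ell,\ell+1\}$ and $\Phi(\omega_j)=\bar g$, so $\omega_j<\bar g/X$. Put $r=x_j/y_j>1$ and $n=N_j$. Step 2 gives $n\theta=O(\sqrt\theta)$.

If $j<m$ and $s<N_{j+1}$, then (18) and (21) give
$$X\Delta_s\ge\Phi(\omega_{j+1})-\bar g-n\theta=\Omega(1).$$
Since $\sum_s\Delta_s\le1$, we obtain $N_k=O(1)$ for all $k>j$.

We next prove two implications:
$$n\ge2\ \text{ and }\ \Delta_{n-1}=\Omega(\delta)\quad\Longrightarrow\quad n\le\frac{\log(1/\delta)}{\log r}+O(1), \tag{26}$$
$$\Delta_n=O(\delta)\quad\Longrightarrow\quad n\ge\frac{\log(1/\delta)}{\log r}-O(1). \tag{27}$$

For (26), note that $x(s+1)\ge x_j$ and $y(s+1)\le y_j$ when $s\le n-2$. Iterating (20) gives
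$$1\ge\Delta_1\ge\Big(\frac{x_j}{y_j+n\theta}\Big)^{n-2}\Delta_{n-1}.$$
Since $n\theta\to0$ and $\delta\ge\theta$, this first yields $n=O(\log(1/\theta))$. Hence $(1+n\theta/y_j)^n\to1$, and the same inequality yields $\delta r^n=O(1)$.

For (27), inequality (19) gives $\Delta_s\le r\Delta_{s+1}+\theta/y_m$ when $N_{j+1}\le s<n$. For the boundedly many smaller $s$, it gives the same bound with $X/y_m$ in place of $r$. Therefore $\Delta_s=O(\delta r^{n-s})$ uniformly in $s\le n$, and so $w_1-w_n=O(\delta r^n)$. By (23), $w_1-w_n\to\bar g/X-\omega_j>0$. Thus $\delta r^n=\Omega(1)$.

In case (iii) we have $j=\ell$. By (24) and (23), $\Delta_n=O(\theta)$, $n\ge2$, and $w_n\to\omega_\ell$. Inequality (20) gives $\Delta_{n-1}\ge\theta w_n/(Y+n\theta)=\Omega(\theta)$. Applying (26) and (27) with $\delta=\theta$ proves (iii).

**Step 4: part (iv).** Here $\ell\le m$ and $x_\ell=y_\ell=\bar g=\Phi(\omega_{\ell+1})$. Write $p=N_{\ell+1}$, and now let $n=N_\ell$. For $p\le s<n$, equation (17) becomes
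$$\bar g\,\Delta_s=\varepsilon-\theta_sw_s. \tag{28}$$
Thus $\Delta_p=O(\sqrt\theta)$, by (22) and (28) if $p<n$, and by (24) if $p=n$.

It follows that $w_p\to\omega_{\ell+1}$. For $\ell<m$ this is (23). For $\ell=m$ it holds because $p=1$ and $\bar g/X=\omega_{m+1}$. Step 2 gives $w_n\to\omega_\ell$, so $p<n$. Summing (28) gives $n\varepsilon\ge\bar g(w_p-w_n)=\Omega(1)$. Since $n=O(\theta^{-1/2})$, this and (22) show that $\varepsilon$ has exact order $\sqrt\theta$.

Suppose that $\ell<m$, so that Step 3 applies with $j=\ell+1$. We have $p\ge2$ by (23), and $\Delta_{p-1}=\Omega(\theta)$ by (20). Thus (26) gives $p=O(\log(1/\theta))$. Equation (28) now shows that $\Delta_p$ has exact order $\sqrt\theta$. Using (20) again,
$$\Delta_{p-1}\ge\frac{\bar g\,\Delta_p}{\bar g+p\theta}=\Omega(\sqrt\theta).$$
Applying (26) and (27) with $\delta=\sqrt\theta$ gives the formula for $N_{\ell+1}$. The remaining thresholds are bounded by Step 3.

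It remains to find the constant in the estimate for $n$. Put $\eta=\sqrt{\theta/\bar g}$. Whether or not $\ell<m$, we have $p\eta\to0$ and $n\eta=O(1)$. Rewrite (28) as $w_{s+1}=(1+\theta_s/\bar g)w_s-\varepsilon/\bar g$, and let
$$E_s=\prod_{i=p}^{s-1}\big(1+(i-1)\eta^2\big)^{-1}.$$
Multiplying by $E_{s+1}$ and summing gives
$$w_p=E_nw_n+\frac{\varepsilon}{\bar g}\sum_{s=p+1}^{n}E_s. \tag{29}$$
Taking logarithms shows that $E_s=e^{-(s\eta)^2/2}+o(1)$, uniformly for $p\le s\le n$.

Consider any sequence $\theta\downarrow0$ along which $n\eta$ converges, say to $b$. By (25), $\varepsilon/\bar g=\eta\,(\omega_\ell b+o(1))$. Passing to the limit in (29) gives
$$\omega_{\ell+1}=\omega_\ell\,e^{-b^2/2}+\omega_\ell\,b\int_0^be^{-u^2/2}\,du,$$
which is (15). The left side of (15) equals 1 at $b=0$, tends to infinity, and has derivative $\int_0^be^{-u^2/2}du>0$ for $b>0$. Since $\omega_{\ell+1}/\omega_\ell>1$, the equation has exactly one nonnegative solution, and it is positive. Hence $n\eta$ converges to this solution, which proves (iv). ∎
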